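\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{times}

\newcommand{\vol}{\textrm{vol}}
\newcommand{\supp}{\textrm{supp}}
\newcommand{\cost}{\textrm{cost}}
\newcommand{\OPT}{\textrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\title{A Bicriteria $O(\log^{3/4}n)$-Approximation for Small Dense Bipartite-like Subgraphs and Small-Set Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an $n$-vertex graph has a subgraph of volume at most $k$ and \textit{bipartiteness ratio} $\theta$. For every fixed $\epsilon>0$, we give a randomized polynomial time algorithm \texttt{SdpDB} that finds a subgraph of volume at most $(1+\epsilon)k$ and bipartiteness ratio $O(\log^{3/4}n)\cdot\theta$. Here $n$ may be replaced by the number of vertices of the target subgraph. We obtain the same factor, with the same slack in the size, for small-set expansion and for partitioning a graph into parts of bounded size. For these two problems the best factor known for sets of size, say, $\sqrt n$ was $O(\log n)$. Finally, we use the same rounding to approximate Multicut within $O(\sqrt{\log n})$ in randomized time $2^{n^\delta}$, for every fixed $\delta>0$.
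\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be an undirected weighted graph on $n$ vertices. For disjoint sets $L,R\subseteq V$ with union $U$, Trevisan~\cite{Tre09} defined the \textit{bipartiteness ratio} (B-ratio)
\[
\beta(L,R)=\frac{2e(L)+2e(R)+e(U,\bar U)}{\vol(U)} ,
\]
where $e(\cdot)$ and $e(\cdot,\cdot)$ are the edge weights inside a set and between two sets, and $\vol$ is the sum of degrees. A pair with small B-ratio is nearly bipartite and nearly isolated, which makes it a model for a community in a Web graph. Since the interesting communities are small, Li and Peng~\cite{LP13} asked for the best pair of volume at most $k$. If this pair has B-ratio $\theta$, their algorithm returns one of volume at most $2k^{1+\epsilon}$ and B-ratio at most $4\sqrt{\theta/\epsilon}$.

One would like the volume to stay close to $k$ and the B-ratio to stay within a small factor of $\theta$. The same question for the expansion $\phi(S)=e(S,\bar S)/\vol(S)$ is the \textit{small-set expansion} problem. Without a volume bound, factor $O(\sqrt{\log n})$ is known for both sparsest cut and the B-ratio~\cite{ARV09,SYY25}. With a volume bound, the known factors for expansion are $O(\sqrt{\log n\cdot\log(\vol(V)/k)})$~\cite{BFK14} and $O(\log n)$~\cite{Rac08}. So the advantage of semidefinite programming disappears for polynomially small sets. We show that a polynomial advantage survives at every size.

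\subsection{Our Results}
Our first result is a bicriteria approximation whose factor does not depend on the size of the graph. We write $O_\epsilon(\cdot)$ when the constant depends on $\epsilon$.

\begin{theorem}\label{thm:main}
Let $\theta>0$, and suppose that $G$ has a pair $(L,R)$ with $s$ vertices, volume at most $k$ and B-ratio at most $\theta$. There is a randomized polynomial time algorithm that, given $G,k,\theta$ and the parameter $\epsilon$ or $M$ below, finds with probability at least $1/2$
\begin{enumerate}
\item for $0<\epsilon\le1$, a pair of volume at most $(1+\epsilon)k$ and B-ratio $O_\epsilon(\log^{3/4}2s)\cdot\theta$;
\item for $M\ge2$, a pair of volume at most $32Mk$ and B-ratio $O\big(\sqrt{\log 2s}+\log 2s/\sqrt{\log M}\big)\cdot\theta$.
\end{enumerate}
The same holds for sets and their expansion in place of pairs and their B-ratio.
\end{theorem}

Note that $s\le n$, and that $s\le k$ in an unweighted graph without isolated vertices. In such a graph the second part gives B-ratio $O(\sqrt{\log k/\epsilon})\cdot\theta$ at the volume $O(k^{1+\epsilon})$ used in~\cite{LP13}.

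Next we partition the whole graph. The cost of a partition is the weight of the edges between different parts.

\begin{theorem}\label{thm:part}
Let $\OPT$ be the least cost of a partition of $V$ into parts with at most $k$ vertices. For $0<\epsilon\le1$, a randomized polynomial time algorithm finds with probability at least $1/2$ a partition into parts with at most $(1+\epsilon)k$ vertices, of cost $O_\epsilon(\log^{3/4}2k)\cdot\OPT$.
\end{theorem}

Take $k=\lceil n/p\rceil$ and $\epsilon=1$, and merge parts as long as two of them together have at most $2k$ vertices. This leaves at most $p$ parts. So \textit{balanced $p$-partitioning}, with parts of size $2\lceil n/p\rceil$, has an $O(\log^{3/4}n)$-approximation for all $p$. The earlier factors were $O(\log n)$~\cite{ENRS99} and $O(\sqrt{\log n\log p})$~\cite{KNS09}.

Finally, in \textit{Multicut} we are given pairs of vertices and must delete edges of least weight so that every pair is disconnected. For polynomially many pairs the best known factor in polynomial time is $O(\log n)$~\cite{GVY96}. We improve it in subexponential time.

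\begin{theorem}\label{thm:multi}
For every integer $r$ with $\ln^4n\le r\le n$, Multicut has a randomized algorithm with running time $n^{O(r)}$ and expected approximation factor $O(\sqrt{\log n}\,(\log_rn)^{3/2})$. In particular, for fixed $\delta>0$, factor $O(\sqrt{\log n})$ is attained in time $2^{n^\delta}$.
\end{theorem}

We do not know whether the exponent $3/4$ can be lowered to $1/2$ in polynomial time. Unlike the local algorithm of~\cite{LP13}, our algorithms read the whole graph.

\subsection{Our Techniques}
Two methods are known for extracting a small set from a vector solution. Gaussian rounding reduces the volume by a factor $M$ and loses $\sqrt{\log M}$, so it is good when $M$ is small. Sweeping a random walk, as in~\cite{ABS10,LP13}, reaches volume $Mk$ and loses $\sqrt{\log n/\log M}$, so it is good when $M$ is large. Running the second and then the first with $\log M=\sqrt{\log n}$ should lose only $\log^{1/4}n$. There are two obstacles.

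First, a sweep suffers the square root of Cheeger's inequality, so it gives no multiplicative guarantee. We therefore move each vector slightly, so that the \textit{distance} across an edge becomes at most $O(\sqrt{\log n})$ times what the relaxation pays for that edge (Lemma~\ref{lem:smooth}). We then run the walk with each edge weight divided by the length of the edge, which makes the Cheeger bound linear in the value of the relaxation. Because the vectors moved only slightly, the constraints on the original vectors still force the walk to spread slowly (Lemma~\ref{lem:sweep}).

Second, the two losses must add and not multiply. A single set found by the walk may carry far more than its share of the value of the relaxation. So we remove sets repeatedly, charging their boundaries to one fixed measure, until half of the mass is covered. The total factor is
\[
\sqrt{\log n}\,\Big(\sqrt{\log n/\log M}+\sqrt{\log M}\Big).
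\]

\subsection{Related Works}
Raghavendra, Steurer and Tetali~\cite{RST10} find a set of volume $O(k)$ and expansion $O(\sqrt{\theta\log(\vol(V)/k)})$. Bansal et al.~\cite{BFK14} use the orthogonal separators of~\cite{CMM06}. Our relaxation follows these works, and the passage from one set to a partition follows~\cite{BFK14}. The relaxation of~\cite{KNS09} has integrality gap $\Omega(\log p)$; ours has stronger spreading constraints, which bound sums of inner products. Anand, Lee, Li and Saranurak~\cite{ALLS24} obtain factors polylogarithmic in the size of the optimal cut. Recent preprints~\cite{OAI26} prove that Min-UnCut and uniform sparsest cut are NP-hard to approximate within any constant.

The tradeoff between volume and expansion for random walks is due to Arora, Barak and Steurer~\cite{ABS10}. It was sharpened in~\cite{KL12,OT12,OW12} and carried over to the B-ratio in~\cite{LP13}. From~\cite{LP13} we also take the use of a spectral seminorm to pass from a smooth vector to a nearby one. The factor $\sqrt{\log n}$ in Lemma~\ref{lem:smooth} is that of Arora, Rao and Vazirani~\cite{ARV09}. Its proof is related to the treatment of their theorem through Gaussian maxima in~\cite{BS16}, and embeddings governed by local growth appear in~\cite{CNR24}. The conditioning in Section~\ref{sec:multi} comes from~\cite{BRS11,RT12}.

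\section{Preliminaries}
We work with \textit{signed} graphs. Each edge $e=uv$ has a weight $w_e>0$ and a sign $\sigma_e\in\{\pm1\}$. We write $e\subseteq S$ if both ends of $e$ are in $S$. For $f:V\to\{0,\pm1\}$ let
\[
\cost(f):=\sum_{e=uv}w_e\abs{f(u)-\sigma_ef(v)} .
\]
If all signs are $-1$, then $\cost(1_L-1_R)$ is the numerator of $\beta(L,R)$. If all signs are $+1$, then $\cost(1_S)=e(S,\bar S)$. In general, every $f$ with support $S$ has $\cost(f)\ge e(S,\bar S)$.

A \textit{measure} is a nonnegative function on $V$, extended additively to sets. For vectors $a,b$ of norm at most $1$ we will use
\begin{equation}\label{eq:tensor}
\norm{a\otimes a-b\otimes b}\le2\norm{a\pm b},\qquad \ip{a\otimes a}{b\otimes b}=\ip ab^2 .
\end{equation}
As is customary, we ignore the exponentially small errors made in solving convex programs. We need the following result of Charikar et al.

\begin{fact}[\cite{CCGGP98}]\label{fact:ball}
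Given a finite subset of $\mathbb R^q$ and $b>0$, one can sample in polynomial time a partition into cells of diameter at most $b$ that separates any two points $x,x'$ with probability $O(\sqrt q\,\norm{x-x'}/b)$.
\end{fact}

\section{Approximation Algorithm for the Small Dense Bipartite-like Subgraphs}
We prove a statement with separate measures for the size bound and for the denominator. Theorems~\ref{thm:main} and~\ref{thm:part} will follow from it.

\begin{theorem}\label{thm:gen}
Let $\mu,\nu$ be measures on a signed graph, and let $k,\theta>0$. Suppose that some $f^*:V\to\{0,\pm1\}$ with support $S^*$ satisfies
\[
\abs{S^*}=s,\qquad\mu(S^*)\le k,\qquad\nu(S^*)>0,\qquad\cost(f^*)\le\theta\nu(S^*).
\]
Then in randomized polynomial time, with probability at least $1/2$, one can find $f$ with support $S$ such that $\nu(S)>0$ and $\cost(f)\le\alpha\theta\nu(S)$, with either of the following guarantees:
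\begin{enumerate}
\item $\mu(S)\le(1+\epsilon)k$ and $\alpha=O_\epsilon(\log^{3/4}2s)$, for a given $0<\epsilon\le1$;
\item $\mu(S)\le32Mk$ and $\alpha=O(\sqrt{\log2s}+\log2s/\sqrt{\log M})$, for a given $M\ge2$.
\end{enumerate}
\end{theorem}

By trying polynomially many guesses and keeping the best feasible output, we may assume that we know $s$, and that we know $\nu(S^*)$ within a factor $2$. Rescale $\nu$ and $\theta$ so that $s\le\nu(S^*)\le2s$, and define
\[
m(v):=\nu(v)+s\mu(v)/k+1 .
\]
Then $m\ge1$, $m(S^*)\le4s$ and $m(S^*)\le3\nu(S^*)$. The algorithm is as follows.

\begin{center}
\begin{tabular}{|p{0.95\textwidth}|}
\hline
\texttt{SdpDB}$(G,\mu,\nu,k,\theta,\epsilon,M)$\\
\hline
Input: A signed graph, two measures, a target size $k$, a target ratio $\theta$, and parameters $\epsilon,M$.

Output: A function $f:V\to\{0,\pm1\}$.
\begin{enumerate}
\item Solve the relaxation (\ref{eq:r1})--(\ref{eq:r3}).
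\item Compute the set $U$ and the vectors $y_u$ of Lemma~\ref{lem:level}, with $\eta=\sqrt\epsilon/20$.
\item Remove \textit{pieces} from $U$ by Lemma~\ref{lem:sweep}, until they cover half of $\nu(U)$.
\item Split each piece into \textit{cells}, by applying Fact~\ref{fact:ball} to a random projection of the vectors $y_u\otimes y_u$.
\item Give each $u$ the sign of $\ip g{y_u}$, for a standard Gaussian $g$. Output the signed cell of least ratio among those that obey the size bound.
\end{enumerate}\\
\hline
\end{tabular}
\end{center}

\subsection{A Semidefinite Relaxation}
Introduce a point $0$ and two points $u,-u$ for each vertex $u$. The variables are vectors $a_p$ with $a_{-p}=-a_p$, and a semimetric $D$ on these points with $D(-p,-q)=D(p,q)$. Write $r_p:=\norm{a_p}^2$. For all points $p,q$ and vertices $u,v$ we require
\begin{gather}
r_p=D(p,0),\qquad\norm{a_p-a_q}^2\le2D(p,q),\qquad\abs{\ip{a_u}{a_v}}\le r_v,\label{eq:r1}\\
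\sum_v\mu(v)\abs{\ip{a_u}{a_v}}\le kr_u,\qquad\sum_vm(v)\abs{\ip{a_u}{a_v}}\le4sr_u,\label{eq:r2}\\
\sum_v\nu(v)r_v=1,\qquad\sum_vm(v)r_v\le3,\qquad\sum_{e=uv}w_eD(u,\sigma_ev)\le\theta.\label{eq:r3}
\end{gather}
This program is feasible. Extend $f^*$ to an odd function on the points, and take $a_p=f^*(p)/\sqrt{\nu(S^*)}$ and $D(p,q)=\abs{f^*(p)-f^*(q)}/\nu(S^*)$.

Fix a solution. Let $P$ be the set of points with $r_p>0$, and put $z_p:=a_p/\norm{a_p}$ for $p\in P$. By (\ref{eq:r1}) we have $\ip{z_u}{z_v}^2\le\abs{\ip{a_u}{a_v}}/r_u$. Summing over the vertices $v$ in $P$ gives
\begin{equation}\label{eq:spread}
\sum_v\mu(v)\ip{z_u}{z_v}^2\le k,\qquad\sum_vm(v)\ip{z_u}{z_v}^2\le4s .
\end{equation}

For an edge $e=uv$ with $u,v\in P$, let $\rho_e:=D(u,\sigma_ev)/\max\{r_u,r_v\}$. If $\rho_e\le1/16$, join $u$ to $\sigma_ev$ and $-u$ to $-\sigma_ev$ by links of length $\rho_e$. Let $\rho$ be the resulting shortest path distance on $P$, which may be infinite.

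\begin{lemma}\label{lem:geom}
For all $p,q\in P$ we have $\norm{z_p-z_q}^2\le8\rho(p,q)$. For every integer $j\ge1$, a $\rho$-ball of radius $j/16$ has at most $(16s)^j$ points.
\end{lemma}

\begin{proof}
The first claim is trivial if $\rho(p,q)>1/2$. Otherwise let $r^*$ be the largest value of $r$ on a shortest path from $p$ to $q$. Any two points of the path are at $D$-distance at most $r^*\rho(p,q)$. Since $r=D(\cdot,0)$, this gives $r_p,r_q\ge r^*/2$. Hence
\[
\norm{z_p-z_q}^2\le\frac{\norm{a_p-a_q}^2}{\sqrt{r_pr_q}}\le\frac{2r^*\rho(p,q)}{r^*/2}=4\rho(p,q).
\]
In particular, $\rho(p,q)\le1/8$ implies $\ip{z_p}{z_q}\ge1/2$. By (\ref{eq:spread}) and $m\ge1$, a ball of radius $1/8$ therefore has at most $16s$ points. Links have length at most $1/16$, so a path of length at most $j/16$ splits into at most $j$ subpaths of length at most $1/8$. The second claim follows.
\end{proof}

\subsection{Smoothing the Vectors}
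Lemma~\ref{lem:geom} bounds squared distances by $\rho$. We now bound the distances themselves, after a small perturbation.

\begin{lemma}[Smoothing Lemma]\label{lem:smooth}
Let $\rho$ be a semimetric on a finite set, with infinite distances allowed. Suppose that for some $K\ge2$ and all integers $j\ge1$, each ball of radius $j/16$ has at most $K^j$ points. Let $z_p$ be unit vectors with $\norm{z_p-z_q}^2\le8\rho(p,q)$. For $0<\eta\le1$ put $A:=\frac{23}\eta\sqrt{\ln(8K^2/\eta)}$. Then one can find in polynomial time vectors $y_p$ with
\[
\norm{y_p}\le1,\qquad\norm{y_p-z_p}\le\eta,\qquad\norm{y_p-y_q}\le A\rho(p,q).
\]
\end{lemma}

\begin{proof}
The conditions are convex, so it suffices to prove existence. For a standard Gaussian vector $g$, let
\[
F_p(g):=\max_q\big(\ip g{z_q}-A\rho(p,q)\big),
\]
and let $p^*=p^*(g)$ attain the maximum. The function $F_p$ is Lipschitz, and its gradient is $z_{p^*}$ almost everywhere. Using Gaussian integration by parts, define
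\[
y_p:=\E[gF_p(g)]=\E[z_{p^*}] .
\]
Clearly $\norm{y_p}\le1$. The triangle inequality gives $\abs{F_p-F_q}\le A\rho(p,q)$ pointwise. The coordinates of $g$ are orthonormal random variables, so Bessel's inequality gives $\norm{y_p-y_q}\le A\rho(p,q)$.

If $p^*=q$, then $\ip g{z_q-z_p}\ge A\rho(p,q)$. The left side is Gaussian with variance at most $8\rho(p,q)$, so this has probability at most $\exp(-A^2\rho(p,q)/16)$. Put $\delta=\eta^2/32$. For $j\ge1$, at most $K^{j+1}\le K^{2j}$ points $q$ have $j\delta<\rho(p,q)\le(j+1)\delta$. Therefore
\[
\Pr[\rho(p,p^*)>\delta]\le\sum_{j\ge1}\big(K^2e^{-A^2\delta/16}\big)^j\le\sum_{j\ge1}(\eta/8)^j\le\eta/4 .
\]
We conclude that $\norm{y_p-z_p}\le\E\norm{z_{p^*}-z_p}\le\sqrt{8\delta}+2\cdot\eta/4=\eta$.
\end{proof}

\begin{lemma}\label{lem:level}
Let $A$ be as in Lemma~\ref{lem:smooth} with $K=16s$. One can find a set $U\subseteq V\cap P$ with $\nu(U)>0$, vectors $y_u$ for $u\in U$, and lengths $\ell_e>0$ for the edges $e=uv\subseteq U$, such that
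\begin{gather}
\norm{y_u}\le1,\qquad\norm{y_u-z_u}\le\eta,\qquad\norm{y_u-\sigma_ey_v}\le\ell_e,\label{eq:y}\\
e(U,\bar U)\le5A\theta\nu(U),\qquad\sum_{e\subseteq U}w_e\ell_e\le6A\theta\nu(U),\qquad m(U)\le5\nu(U).\label{eq:U}
\end{gather}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:smooth} to $P$. Replacing $y_p$ by $(y_p-y_{-p})/2$ preserves its conclusions and makes $y$ odd. Then $\norm{y_u-\sigma_ey_v}\le A\rho_e$ if $\rho_e\le1/16$. The same holds if $\rho_e>1/16$, since $A\ge32$.

Let $U_t:=\{u\in V:r_u>t\}$. An edge $e=uv$ leaves $U_t$ for a range of $t$ of length $\abs{r_u-r_v}\le D(u,\sigma_ev)$. It lies inside $U_t$ for a range of length $\min\{r_u,r_v\}$. So (\ref{eq:r3}) gives
\[
\int_0^\infty\Big(e(U_t,\bar U_t)+A\sum_{e\subseteq U_t}w_e\rho_e+A\theta m(U_t)\Big)dt\le\theta+A\theta+3A\theta\le5A\theta\int_0^\infty\nu(U_t)\,dt .
\]
Choose a nonempty $U=U_t$ for which the left integrand is at most $5A\theta\nu(U)$. Since $m\ge1$, we have $\nu(U)>0$. Finally put $\ell_e:=A\rho_e+A\theta\nu(U)/\sum_{e'\in E}w_{e'}$.
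\end{proof}

\subsection{Sweeping a Reweighted Walk}
The next lemma produces one piece. The set $W$ will be the part of $U$ that has not been removed yet.

\begin{lemma}[Sweep Lemma]\label{lem:sweep}
Let $W$ be a nonempty vertex set with unit vectors $z_u$, vectors $y_u$ and lengths $\ell_e>0$ that satisfy (\ref{eq:y}) with $\eta\le1/20$. Let $\pi\ge1$ be a measure, let $\tau,\kappa>0$, and let $Z\subseteq W$ have $\pi(Z)\ge0.99\pi(W)$. Suppose that
\[
\sum_{e\subseteq W,\,e\ni u}w_e\ell_e\le\tau\pi(u)\quad(u\in W),\qquad\qquad\sum_{v\in Z}\pi(v)\ip{z_u}{z_v}^2\le\kappa\quad(u\in Z).
\]
Then for every $M\ge2$ one can find in polynomial time a nonempty set $S\subseteq W$ with
\[
\pi(S)\le4M\kappa,\qquad e(S,W\setminus S)\le O\big(1+\sqrt{\log\kappa/\log M}\big)\cdot\tau\pi(S).
\]
\end{lemma}

\begin{proof}
Note that $\kappa\ge1$, by the term $v=u$. For real or vector valued functions on $W$ define
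\[
\ip fh_\pi:=\sum_u\pi(u)\ip{f(u)}{h(u)},\qquad
\EE(f,h):=\sum_{e=uv\subseteq W}\frac{w_e}{\ell_e}\ip{f(u)-f(v)}{h(u)-h(v)} .
\]
Let $\Delta$ be the Laplacian given by $\ip f{\Delta h}_\pi=\EE(f,h)$. Put
\[
T:=\lceil\log_2(16M^2\kappa)\rceil,\qquad\Lambda:=50\tau T/\ln M,\qquad N:=(I+\Delta/\Lambda)^{-1}.
\]
The matrix $N$ is stochastic, since it is an average of the heat kernels $e^{-t\Delta}$. It is also self-adjoint and positive definite with respect to $\ip\cdot\cdot_\pi$.

\textit{A lower bound for the walk.} Let $X(u):=1_Z(u)\,z_u\otimes z_u$ and $Y(u):=y_u\otimes y_u$. By (\ref{eq:tensor}),
\[
\EE(Y,Y)\le4\sum_{e\subseteq W}w_e\ell_e\le2\tau\pi(W),\qquad\norm{X-Y}_\pi\le(0.1+2\eta)\sqrt{\pi(W)}\le0.2\sqrt{\pi(W)} .
\]
Let $\norm\cdot_H$ be the norm of the projection onto the eigenspaces of $\Delta$ with eigenvalue above $50\tau$. The first inequality gives $\norm Y_H\le0.2\sqrt{\pi(W)}$, and so $\norm X_H\le0.4\sqrt{\pi(W)}$. Hence the component of $X$ in the other eigenspaces has squared norm at least $(0.99-0.16)\pi(W)\ge\pi(W)/2$. On those eigenspaces, the eigenvalues of $N^T$ are at least $(1+\ln M/T)^{-T}\ge1/M$; here $N^T$ is the $T$th power. Thus
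\[
\ip X{N^TX}_\pi\ge\pi(W)/(2M).
\]
The left side equals $\sum_{u\in Z}\pi(u)(N^Tb_u)(u)$, where $b_u(v):=1_Z(v)\ip{z_u}{z_v}^2$. So we can fix $u\in Z$ such that $b:=b_u$ satisfies $(N^Tb)(u)\ge1/(2M)$. Note that $0\le b\le1$ and $\ip b1_\pi\le\kappa$.

\textit{Truncation.} For $0\le t\le T$ let
\[
h_t:=N^t1_{\{u\}}/\pi(u),\qquad f_t:=\max\Big\{h_t-\frac1{4M\kappa},\,0\Big\}.
\]
Since $h_t\ge0$ and $\ip{h_t}1_\pi=1$, we have $\pi(\supp(f_t))\le4M\kappa$. Moreover $\ip{h_T}b_\pi=(N^Tb)(u)$, and so $\ip{f_T}b_\pi\ge1/(4M)$. By the Cauchy--Schwarz inequality,
\[
\norm{f_T}_\pi^2\ge\frac1{16M^2\kappa}\ge2^{-T},\qquad\text{while}\qquad\norm{f_0}_\pi^2\le1/\pi(u)\le1 .
\]
We have $h_{t-1}-h_t=\Delta h_t/\Lambda$. The function $x\mapsto\max\{x-c,0\}^2$ is convex, so
\[
\norm{f_{t-1}}_\pi^2-\norm{f_t}_\pi^2\ge2\ip{f_t}{h_{t-1}-h_t}_\pi=\frac2\Lambda\EE(f_t,h_t)\ge\frac2\Lambda\EE(f_t,f_t).
\]
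The last step holds because $f_t$ is a nondecreasing $1$-Lipschitz function of $h_t$. So the norms are nonincreasing, and some $1\le t\le T$ has $\norm{f_{t-1}}_\pi^2\le2\norm{f_t}_\pi^2$. The function $f:=f_t$ is nonzero and satisfies $\EE(f,f)\le\frac\Lambda2\norm f_\pi^2$.

\textit{The sweep.} By the Cauchy--Schwarz inequality and the hypothesis on $\tau$,
\[
\sum_{e=vv'\subseteq W}w_e\abs{f(v)^2-f(v')^2}\le\sqrt{\EE(f,f)}\Big(\sum_{e=vv'\subseteq W}w_e\ell_e(f(v)+f(v'))^2\Big)^{1/2}\le\sqrt{\Lambda\tau}\,\norm f_\pi^2 .
\]
Hence some nonempty level set $S=\{f^2>c\}$, with $c\ge0$, has $e(S,W\setminus S)\le\sqrt{\Lambda\tau}\,\pi(S)$. Since $\sqrt{\Lambda\tau}=\tau\sqrt{50T/\ln M}$, this is the claimed bound. The algorithm tries all $u$, all $t$ and all level sets.
\end{proof}

Now we are ready to analyze the algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Take $U,y,\ell,A$ from Lemma~\ref{lem:level} with $\eta=\sqrt\epsilon/20$. For the second guarantee use $\epsilon=1$. In both cases $A=O_\epsilon(\sqrt{\log2s})$.

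\textit{Pieces.} For $u\in U$ define
\[
c(u):=\sum_{e\subseteq U,\,e\ni u}w_e\ell_e,\qquad\tau:=4800A\theta,\qquad\pi(u):=m(u)+c(u)/\tau .
\]
By (\ref{eq:U}), $c(U)/\tau\le\nu(U)/400$ and $\pi(U)\le6\nu(U)$. Start with $W=U$. As long as $\nu(W)>\nu(U)/2$, let $Z:=\{u\in W:c(u)\le\tau m(u)\}$. Then
\[
\pi(W\setminus Z)\le2c(U)/\tau\le\nu(U)/200\le\pi(W)/100 .
\]
On $Z$ we have $\pi\le2m$. So by (\ref{eq:spread}), Lemma~\ref{lem:sweep} applies with $\kappa=8s$. Remove the set it returns from $W$, and call it a piece.

The pieces are disjoint and cover at least half of $\nu(U)$. Each piece $S$ has $\pi(S)\le32Ms$, and hence $\mu(S)\le32Mk$. Summing the bound of Lemma~\ref{lem:sweep} over the pieces, the edges inside $U$ that leave a piece have total weight
\begin{equation}\label{eq:c1}
O\big(1+\sqrt{\log2s/\log M}\big)\cdot A\theta\nu(U).
\end{equation}

\textit{Cells.} For the second guarantee the cells are simply the pieces. For the first, let $q:=\lceil4\ln(1280M/\epsilon)\rceil$. Let $\Pi$ be a matrix with $q$ rows whose entries are independent centered Gaussians of variance $1/q$. For every $x\ne0$ we have $\E\norm{\Pi x}\le\norm x$, and the usual $\chi^2$ tail bound gives
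\[
\Pr\big[\norm{\Pi x}\le\norm x/2\big]\le(e^{3/4}/4)^{q/2}\le e^{-q/4}.
\]
In each piece, apply Fact~\ref{fact:ball} to the points $\Pi(y_u\otimes y_u)$ with diameter $0.3\sqrt\epsilon$. By (\ref{eq:tensor}) and (\ref{eq:U}), the edges cut in this step have expected weight
\begin{equation}\label{eq:c2}
O(\sqrt{q/\epsilon})\cdot A\theta\nu(U).
\end{equation}

Fix a vertex $u$ in a piece. Call $v$ \textit{near} if $\ip{z_u}{z_v}^2\ge1-\epsilon/3$, and \textit{far} otherwise. By (\ref{eq:spread}), the near vertices have $\mu$-measure at most $k/(1-\epsilon/3)\le(1+\epsilon/2)k$. For far $v$,
\[
\norm{y_u\otimes y_u-y_v\otimes y_v}\ge\sqrt{2\epsilon/3}-4\eta>0.6\sqrt\epsilon ,
\]
so $v$ lies in the cell of $u$ with probability at most $e^{-q/4}$. The far vertices in this cell thus have expected $\mu$-measure at most $32Mke^{-q/4}\le\epsilon k/40$. By Markov's inequality, the cell has $\mu$-measure above $(1+\epsilon)k$ with probability at most $1/20$. Apply Markov's inequality again, to the total $\nu$-measure of such cells. With probability at least $4/5$, the cells that obey the size bound cover at least $\nu(U)/4$.

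\textit{Signs.} Let $\chi(u)$ be the sign of $\ip g{y_u}$. The probability that $\chi(u)\ne\sigma_e\chi(v)$ is at most half the distance between the unit vectors in the directions $y_u$ and $\sigma_ey_v$. This is at most $\ell_e$, because $\norm{y_u},\norm{y_v}\ge0.95$. So the violated edges inside $U$ have expected weight at most $6A\theta\nu(U)$.

Consider $\sum_B\cost(\chi1_B)$, where $B$ runs over the cells. An edge leaving $U$ contributes at most its weight. An edge inside $U$ contributes at most twice its weight, and only if it was cut or violated. By (\ref{eq:U}), (\ref{eq:c1}) and (\ref{eq:c2}), the sum has expectation $O(\alpha\theta\nu(U))$, where
\[
\alpha=A\big(1+\sqrt{\log2s/\log M}+\sqrt{q/\epsilon}\big).
\]
The last term is absent for the second guarantee. With probability at least $9/10$ the sum is at most ten times its expectation. So with probability at least $7/10$, some cell $B$ obeys the size bound and has $\nu(B)>0$ and $\cost(\chi1_B)=O(\alpha\theta)\nu(B)$. This proves the second guarantee. The first follows by taking $\log_2M=\lceil\sqrt{\log_22s}\,\rceil$.
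\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:gen} with $\mu=\nu=\vol$. For the B-ratio let all signs be $-1$, and output $(f^{-1}(1),f^{-1}(-1))$. For expansion let all signs be $+1$, and output $\supp(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:part}]
If $\OPT=0$, output the connected components. Otherwise guess $\OPT$ within a factor $2$. For any nonzero measure $\nu$, some part $S^*$ of an optimal partition has $\nu(S^*)>0$ and $e(S^*,\bar S^*)\le2\,\OPT\,\nu(S^*)/\nu(V)$. Apply Theorem~\ref{thm:gen} with positive signs and the counting measure $\mu$, repeating it so that it succeeds with high probability. We get a set $S$ with
\[
\abs S\le(1+\epsilon)k,\qquad\nu(S)>0,\qquad e(S,\bar S)\le\alpha\,\OPT\,\nu(S)/\nu(V),
\]
where $\alpha=O_\epsilon(\log^{3/4}2k)$.

Let $T=\lceil\log_2n\rceil$. We build a list of such sets until each vertex is in at least $T$ of them. In each step, a vertex that is in $j<T$ earlier sets gets $\nu(v)=2^{-j}$, and every other vertex gets $\nu(v)=0$. There are at most $nT$ steps. Each lowers $\nu(V)$ by at least $\nu(S)/2$. Since $\nu(V)$ starts at $n$ and is at least $2^{-T}$ before the last step, the ratios $\nu(S)/\nu(V)$ sum to at most $2\ln(n2^T)+1=O(T)$. So the boundaries of the sets have total weight $O(\alpha T\,\OPT)$.

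Order the list at random, and assign each vertex to the first set that contains it. An edge is cut only if the first set that meets it contains just one of its ends. At least $T$ sets meet it, so this has probability at most $1/T$ times the number of sets that it leaves. The expected cost is $O(\alpha\,\OPT)$, and Markov's inequality completes the proof.
\end{proof}

\section{A Subexponential Algorithm for Multicut}\label{sec:multi}
Multicut has no size constraint from which to derive (\ref{eq:spread}). We obtain a substitute by conditioning.

View a solution as a labeling $X:V\to[n]$ that gives different labels to each input pair. We use the standard properties of the Lasserre relaxation of level $O(r)$, which can be solved in time $n^{O(r)}$~\cite{BRS11,RT12}. It gives consistent distributions for the labels of any $r+3$ vertices. After conditioning on the labels of at most $r$ vertices, the covariance matrix of the indicators of the events $X_u=i$ is positive semidefinite. Then $d(u,v):=\Pr[X_u\ne X_v]$ is a semimetric, it equals $1$ on the input pairs, and
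\[
D(V)\le\OPT,\qquad\text{where }D(S):=\sum_{e=uv\subseteq S}w_ed(u,v)
\]
and $\OPT$ is now the optimum of the Multicut instance. We fix one such solution, and assume that $n$ is larger than an absolute constant.

\begin{lemma}\label{lem:round}
Given a nonempty set $V_0\subseteq V$, one can sample in time $n^{O(r)}$ a partition of $V_0$ into
\begin{enumerate}
\item sets that contain no input pair,
\item sets with at most $r^{-1/4}\abs{V_0}$ vertices, and
\item one leftover set, which contains any given vertex with probability at most $1/25$.
\end{enumerate}
The expected weight of the edges between different parts is $O(\sqrt{\log n\log_rn})\cdot D(V_0)$.
\end{lemma}

\begin{proof}
If $D(V_0)=0$, take the connected components of the graph induced on $V_0$. Otherwise let $A=O(\sqrt{\log n})$ be as in Lemma~\ref{lem:smooth} with $K=n$ and $\eta=1/20$. For $e=uv\subseteq V_0$ and $u\in V_0$ put
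\[
\ell_e:=50Ad(u,v)+\frac{D(V_0)}{\sum_{e'\in E}w_{e'}},\quad c(u):=\sum_{e\subseteq V_0,\,e\ni u}w_e\ell_e,\quad\tau:=\frac{c(V_0)}{\abs{V_0}},\quad\pi(u):=1+\frac{c(u)}\tau .
\]
Then $\pi(V_0)=2\abs{V_0}$ and $\tau\pi(V_0)=O(A\,D(V_0))$.

\textit{Conditioning.} Start with $Q=\emptyset$. While some $u\in V_0$ satisfies
\[
\sum_{v\in V_0}\pi(v)I(X_u;X_v\mid X_Q)>\pi(V_0)\ln n/r ,
\]
add it to $Q$. Here $I$ is mutual information in natural units. Each step lowers the weighted entropy $\sum_v\pi(v)H(X_v\mid X_Q)$ by the left side. This entropy starts at no more than $\pi(V_0)\ln n$, so the process ends with $\abs Q\le r$.

Let $p_u\in\mathbb R^n$ be the distribution of $X_u$ given $X_Q$, a random vector. By positive semidefiniteness there are vectors $\xi_u$ with
\[
\ip{\xi_u}{\xi_v}=\E\big[\Pr[X_u=X_v\mid X_Q]-\ip{p_u}{p_v}\big].
\]
We have $\E\norm{p_u-p_v}_1\le2d(u,v)$ and $\norm{\xi_u}^2=1-\E\norm{p_u}^2$. It follows that
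\[
\big|\norm{\xi_u}^2-\norm{\xi_v}^2\big|\le4d(u,v),\qquad\norm{\xi_u-\xi_v}^2=2d(u,v)-\E\norm{p_u-p_v}^2\le2d(u,v).
\]
By Pinsker's and Jensen's inequalities, $\ip{\xi_u}{\xi_v}^2\le I(X_u;X_v\mid X_Q)$.

Choose $t$ uniformly in $[1/200,1/100]$, and let $U:=\{u\in V_0:\norm{\xi_u}^2>t\}$. The edges between $U$ and $V_0\setminus U$ have expected weight $O(D(V_0))$.

\textit{The vertices in $U$.} The unit vectors $z_u:=\xi_u/\norm{\xi_u}$, for $u\in U$, satisfy
\[
\norm{z_u-z_v}^2\le400d(u,v),\qquad\sum_{v\in U}\pi(v)\ip{z_u}{z_v}^2\le\kappa:=200^2\pi(V_0)\ln n/r .
\]
Lemma~\ref{lem:smooth} with $\rho=50d$ gives vectors $y_u$ that satisfy (\ref{eq:y}) with positive signs. Hence Lemma~\ref{lem:sweep} applies to every nonempty $W\subseteq U$, with $Z=W$ and $M=r^{1/4}$. Remove pieces until $U$ is exhausted. Since $\ln n\le r^{1/4}$, each piece has at most $4M\kappa=O(r^{-1/2}\abs{V_0})$ vertices, which is at most $r^{-1/4}\abs{V_0}$. The weight cut is $O(\sqrt{\log_rn})\,\tau\pi(V_0)=O(\sqrt{\log n\log_rn})\,D(V_0)$.

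\textit{The vertices outside $U$.} Sample $X_Q$, and choose $t'$ uniformly in $[1/2,3/4]$. Put $u\in V_0\setminus U$ in class $i$ if $p_u(i)>t'$, and in the leftover set if there is no such $i$. An input pair $u,v$ has $p_u(i)+p_v(i)\le1$, so no class contains one. An edge $uv$ is cut with probability at most $4\,\E\norm{p_u-p_v}_1\le8d(u,v)$. A leftover vertex has $1-\norm{p_u}^2\ge1/4$. By Markov's inequality this has probability at most $4\norm{\xi_u}^2\le1/25$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Apply Lemma~\ref{lem:round} to $V$, then to the leftover set, and so on until nothing is left over. Call this one \textit{level}. In each repetition, the expected size and the expected $D$-value of the leftover set drop by a factor of at least $25$. So a level takes $O(\log n)$ repetitions in expectation and has expected cost $O(\sqrt{\log n\log_rn})\,D(V)$.

Recurse on the parts of the second kind. They are disjoint, so their $D$-values sum to at most $D(V)$, and every level obeys the same cost bound. Sizes drop by a factor $r^{1/4}$ per level, so after $O(\log_rn)$ levels no part contains an input pair. The total expected cost is $O(\sqrt{\log n}\,(\log_rn)^{3/2})\,\OPT$. For the last claim take $r=\lceil n^{\delta/2}\rceil$, assuming as we may that $\delta\le1$.
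\end{proof}

\end{document}
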